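# Iterative Data Curation with a Bounded Number of Oracle Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

Large data sets are often corrected by automated revisions that a human expert spot-checks. Existing guarantees for this process spend new checks on every revision, so the expert's total work grows with the number of errors. We show that it need not grow at all. We assume that a revision can be requested for any version of the data and that, with conditional probability at least $p$, it lowers the error count by at least a fraction $g$. Given $p$, $g$ and a bound $B$ on the initial errors, a branching procedure recovers the true table or text exactly, with probability $2/3$, using a number of checks that depends only on $p$ and $g$. For binary tables, the optimal number is zero if $p>1/2$, one if $1/3<p\le1/2$, and $\Theta(\ln(1/g)/(p^2g))$ if $p\le1/4$ and $g\le1/16$. The procedure requests $O(\ln B)$ revisions, with a constant that is exponential in $1/(pg)$ up to logarithms. For $p\le1/4$ and $g\le1/64$, no procedure with boundedly many checks can improve the order of this exponent.

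## 1 Introduction

Even widely used data sets contain many errors (Northcutt et al., 2021), and most are too large to correct by hand. Building on Voormann and Gut (2008), Yrjänäinen, Jonasson and Magnusson (2025) study a process in which an oracle, usually a person, checks a sample of the edits in each proposed revision. The revision is then accepted or rejected. Under a binomial model of the proposals, they show that the errors decay exponentially. Their analysis thus removes $E_0$ errors with a total of order $\ln E_0$ checks. Checks are the expensive resource, and we ask how far their total number can be reduced.

Related work determines the cost of a single verification, such as a verdict on one model update (Balachandran, 2026) or on one claimed count (Azar et al., 2026). In semi-verified learning, untrusted data produce a short list and trusted data select from it (Charikar et al., 2017). We follow the same plan. Meister and Valiant (2018) use a bounded number of verified values to recover all but an $\epsilon$ fraction of a Boolean vector, with a bound that depends on $\epsilon$. Our recovery is exact.

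The closest algorithmic work is noisy search in graphs. Emamjomeh-Zadeh et al. (2016) locate a target among $V$ vertices from $O(\ln V)$ hints, each pointing towards it with probability $p>1/2$. They observe that for $p\le1/2$ the hints can be useless even on a path. We borrow their use of multiplicative weights (see also Littlestone and Warmuth, 1994), repeated shortlisting and queries at a weighted median.

A revision carries more information than such a hint, because it has a size. If it lowers the error count $E$ by a fraction $g$, it contains between $gE$ and $2E$ edits. The proposals made at one version can therefore be compatible with only a few orders of magnitude of its distance to the truth. Counting the scales that a random step can serve is familiar from Kleinberg (2000). Here it yields a bounded list of candidates for every $p>0$, however large the data are.

### 1.1 Our Contributions

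We work under Assumptions (a)–(d) of Section 3, which formalize the setting of the abstract. We count checks and proposals, but not computation. Put

$$D=\frac{\ln(2/p)\,\ln(2/g)}{pg}.$$

1. **A shortlist without an oracle:** With $e^{O(D)}\ln B$ proposals and no checks, we find $e^{O(D)}$ versions that include the true data with probability $3/4$. Edits need not be additive, so arbitrary text is covered.

2. **The optimal number of checks:** Boundedly many checks then identify the true data. The table gives the least number that succeeds with probability $2/3$ for all binary tables and all $B$. Its last two rows assume $g\le1/16$.

   | Range of $p$ | Total number of checks |
   |---|---|
   | $p>1/2$ | $0$ |
   | $1/3<p\le1/2$ | $1$ |
   | $1/4<p\le1/3$ | between $\Omega(1/g)$ and $O(\ln(1/g)/g)$ |
   | $p\le1/4$ | $\Theta(\ln(1/g)/(p^2g))$ |

   If the binomial model of Yrjänäinen et al. holds on every branch, no checks are needed.

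3. **The price in proposals:** For $p\le1/4$, $g\le1/64$ and $B\to\infty$, any procedure with $o(\ln B)$ checks needs $\Omega(e^{\Omega(D)}\ln B)$ proposals in the worst case.

## 2 Branching Curation of Large Data

Let $\mathcal S$ be the set of possible versions, and let $d(S,S')$ be the least number of unit edits that turn $S$ into $S'$. The initial version is $S_0$, the true data are $S^\star$, and $E(S)=d(S,S^\star)$ counts errors. The curator has two operations:

- A *request* at $S$ returns a proposal $R$, whose *size* is $d(S,R)$.
- A *check* names two versions $S,S'$ that are one edit apart and returns $E(S')-E(S)$.

A proposal $R$ at $S$ is *good for $x$* if $d(R,x)\le(1-g)\,d(S,x)$. It is *good* if it is good for $S^\star$. The procedure uses the constants

$$m=\left\lceil\frac5g\right\rceil,\qquad w=\left\lceil\frac2p\log_2\frac{32}g\right\rceil,\qquad \kappa=4w+1,$$

$$M=\left\lceil(16\kappa/p^m)^2\right\rceil,\qquad N=(M+1)^{\kappa+1}.$$

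### Step 1: Probe a Version

To *probe* a version $c$, start $M$ branches at $c$. On each branch, accept $m$ consecutive proposals without checking them. Let $s_i$ be the size of the first proposal on branch $i$, and let $y_i$ be the branch's endpoint.

An integer $j$ is *supported* if $g2^{j-1}\le s_i<2^{j+3}$ for at least $pM/2$ indices $i$. A version $x$ *fits* the probe if both of the following hold:

- $x\ne c$, and $\lfloor\log_2d(x,c)\rfloor$ is supported;
- $d(x,y_i)\le d(x,c)/17$ for some $i$.

The *label* of a fitting version is the least such $i$. All other versions have label $0$.

### Step 2: Sieve a Weighted Set of Versions

The input is a probability distribution $\mu$ with finite support. Begin with the support as a single class and perform $\kappa$ stages. In each stage:

1. Draw a centre from $\mu(\cdot\mid P)$ for every class $P$.
2. Probe every centre.
3. Split each class by the labels from its own centre's probe.

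Return the set $Y$ of all endpoints. Also return the set $Z$ of versions in the support that fail to fit at least one probe, including the probes of other classes. A sieve makes at most $(M+1)^\kappa$ probes. Hence $|Y|\le N$, and it uses at most $mN$ proposals.

### Step 3: Build a Shortlist

For a finite nonempty set $A$ and an integer $h\ge1$, the routine $\mathrm{Search}(A,h)$ first gives each member of $A$ weight $1/|A|$. It then performs

$$T=\left\lceil64\ln\big(8|A|^2(4N)^h\big)\right\rceil$$

rounds. Each round sieves the normalized weights, halves the weight of every member of $Z$, and spreads half of the removed weight evenly over $Y$. The routine returns the union of the sets $Y$.

Set $A=\mathrm{Search}(\{S_0\},\lfloor\log_2B\rfloor+1)$. While $|A|>N^2$, replace $A$ by $\mathrm{Search}(A,1)$.

### Step 4: Consult the Oracle and Release

Put $\alpha=p/8$ for binary tables and $\alpha=pg/16$ for other formats. Call a distribution $\mu$ on $A$ *stuck* if it has no atom larger than $1/2$ and, when the truth is drawn from $\mu$, every check has an answer of probability greater than $1-\alpha$.

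*Step 4.1: Pruning.* While a stuck $\mu$ exists, choose $c\in\mathcal S$ minimizing $\sum_x\mu(x)d(c,x)$. A minimizer exists because the distances are integers and $A$ is finite. Request $n=\lceil(8/p)\ln(3N^2)\rceil$ proposals at $c$. Delete every $x\in A$ for which fewer than $pn/2$ of them are good for $x$.

*Step 4.2: Checking.* Consider the randomized strategies that make at most

$$q=\frac{2\ln|A|}{\alpha\ln(1/\alpha)}$$

checks and then nominate a member of $A$. Use one that maximizes the worst-case probability of success over truths in $A$. If $A$ is empty, nominate $S_0$.

*Step 4.3: Release.* For error probability $\delta$, repeat everything up to Step 4.2 a total of $\lceil8\ln(1/\delta)\rceil$ times. Compare the distinct nominees in a knockout. To compare $x$ with $y$, check the first edit of a shortest path from $x$ to $y$, and keep $x$ exactly when the answer is $+1$. Release the winner.

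## 3 Theoretical Guarantees

We make the following assumptions.

(a) The set $\mathcal S$ is countable, and $d$ is the path distance in a connected graph whose edges are the unit edits.

(b) Checks can be made at any version and are answered correctly.

(c) Requests can be made at any version. Conditionally on the past, each proposal is good with probability at least $p$. Subject to this, the proposer is arbitrary and may know $S^\star$ and the entire history.

(d) The curator knows $p,g\in(0,1)$ and a number $B\ge2$ with $E(S_0)\le B$.

Assumption (a) covers tables under Hamming distance and text under insertion-deletion distance. A *binary table* has $\mathcal S=\{0,1\}^K$, and a check then reveals one cell. Implied constants are absolute unless they carry subscripts.

Under (c), the number of good proposals among $n$ requests stochastically dominates $\mathrm{Bin}(n,p)$. We use the Chernoff and Hoeffding bounds through this comparison.

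**Theorem 3.1.** *Under (a), (c) and (d), Step 3 makes no checks and requests at most $e^{O(D)}\ln B$ proposals. It returns at most $N^2=e^{O(D)}$ versions, and they include $S^\star$ with probability at least $3/4$.*

*Proof.* Lemma A.1 establishes three properties of a probe at $c$:

- (P1) At most $w$ integers are supported.
- (P2) If $x,x'$ have the same nonzero label, then $d(x,x')\le d(x,c)/8$.
- (P3) Except with conditional probability at most $(M+1)^{-\kappa}/64$, the probe is *sound*: some endpoint $y$ satisfies $E(y)\le E(x)/2$ for every $x$ that does not fit.

Call a sieve sound if all its probes are. This has conditional probability at least $63/64$.

*A sieve rejects a fixed share of the weight.* We claim that, for every proposer,

$$\mathbb E[\mu(Z)]\ge1/8.\tag{1}$$

For the analysis, draw $X\sim\mu$ independently of the sieve. Let $P_i$ be its class at the start of stage $i$, let $c_i$ be the centre drawn from $P_i$, and put $d_i=d(X,c_i)$. Draw another independent sample $X_i\sim\mu(\cdot\mid P_i)$. The variables $X$ and $X_i$ are shown to neither party. Given the whole run of the sieve, each of them has law $\mu$, so

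$$P(X\in Z)=P(X_i\in Z)=\mathbb E[\mu(Z)].$$

Call an index $i\le4w$ *far* if $d(X,X_i)\ge d_i$. Given $X$ and the earlier stages, $X_i$ and $c_i$ are i.i.d. Each index is therefore far with probability at least $1/2$.

Suppose that $X\notin Z$. Then every $d_i$ is positive, and by (P2) all of $P_{i+1}$ lies within $d_i/8$ of $X$. For a far index $i$ and any $i'>i$, both $c_\kappa$ and $X_{i'}$ lie in $P_{i+1}$. Hence

$$d(c_\kappa,X_i)\ge7d_i/8,\qquad d(c_\kappa,X_{i'})\le d_i/4.$$

The integers $\lfloor\log_2d(c_\kappa,X_i)\rfloor$ for far $i$ are thus distinct. By (P1), at most $w$ of these $X_i$ fit the probe at $c_\kappa$. Whether or not $X\in Z$, we obtain

$$\#\{\text{far indices}\}\le w+4w\,\mathbb I(X\in Z)+\sum_{i\le4w}\mathbb I(X_i\in Z).$$

Taking expectations gives $2w\le w+8w\,\mathbb E[\mu(Z)]$, which is (1).

*Search reaches the truth.* Suppose that some $x\in A$ has $E(x)<2^h$. We claim that

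$$P\big(S^\star\notin\mathrm{Search}(A,h)\big)\le\frac1{8|A|}.\tag{2}$$

Let $W_t$ be the total weight after $t$ rounds, and let $F_t$ count the unsound sieves so far. A round multiplies the total weight by $1-\mu(Z)/4$. By (1), it multiplies $2^{F_t}W_t$ by a factor whose conditional mean is at most $1-1/32+1/64=63/64$. Therefore

$$\mathbb E[2^{F_T}W_T]\le e^{-T/64}\le\frac{(4N)^{-h}}{8|A|^2}.$$

Place a marker on $x$. Whenever a sieve is sound and the marked version is in $Z$, move the marker to an endpoint with at most half as many errors. That endpoint receives at least $1/(4N)$ times the previously marked weight. In an unsound round, the marked weight is at worst halved. In all other rounds it does not decrease.

If the marker moves fewer than $h$ times, then $2^{F_T}W_T\ge(4N)^{-h}/|A|$. By Markov's inequality, this has probability at most $1/(8|A|)$. After $h$ moves, the marker is at an endpoint with fewer than one error, which is $S^\star$. This proves (2).

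*The list shrinks.* If $|A|>N^2$ and $h=1$, then $T\le200\ln|A|$. The next list has size at most $200N\ln|A|\le|A|/2$, where we use $N>2^{300}$. The sizes thus decrease geometrically, and the failure probabilities in (2) sum to at most $1/8+1/(4N^2)\le1/4$.

The first search uses $T_1=O(\ln N\ln B)$ sieves and returns at most $NT_1$ versions. The later searches together use at most $400NT_1$ sieves. The total number of proposals is therefore $O(mN^2T_1)$. Finally,

$$\ln N=O\big(\kappa(\ln\kappa+m\ln(1/p))\big)=O(D).\qquad\square$$

**Theorem 3.2.** *Under (a)–(d), for $0<\delta\le1/3$, the procedure releases $S^\star$ with probability at least $1-\delta$. It requests at most $e^{O(D)}\ln B\ln(1/\delta)$ proposals. Its total number of checks is*

$$O\!\left(\frac{\ln(2/g)}{p^2g}\ln\frac1\delta\right)\ \text{for binary tables},\qquad O\!\left(\frac{\ln(2/p)}{p^2g^2}\ln\frac1\delta\right)\ \text{for every format}.$$

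*Proof.* In Step 4.1, Lemma A.2 shows that any proposal $R$ at $c$ satisfies

$$\mu\{x\ne c: R\text{ is good for }x\}<p/4.$$

The versions other than $c$ have total mass at least $1/2$. Averaging over the $n$ proposals shows that at least one of these versions is deleted. Pruning therefore ends within $N^2$ iterations. It deletes $S^\star$ with probability at most $N^2e^{-pn/8}\le1/3$. By Theorem 3.1, the pruned list contains $S^\star$ with probability at least $1/2$.

For Step 4.2, fix any prior on the pruned list. No posterior is stuck. While the posterior has no atom above $1/2$, we can therefore make a check whose answers all have probability at most $1-\alpha$. Its answer has conditional entropy at least $\alpha\ln(1/\alpha)$. Each such check also shrinks the support, so the process stops.

The whole sequence of answers has entropy at most $\ln|A|$. By the chain rule, the expected number of checks is at most $q/2$. With probability at least $1/2$, the process stops within $q$ checks. The heaviest atom is then correct with conditional probability above $1/2$.

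Thus, against every prior, some strategy with at most $q$ checks succeeds with probability at least $1/4$. A check matters only through its answers on $A$, so there are finitely many such strategies. By the minimax theorem, a mixture of them succeeds with probability at least $1/4$ for every truth in $A$.

Each repetition consequently nominates $S^\star$ with conditional probability at least $1/8$. All repetitions fail with probability at most $\delta$. In a knockout comparison, the answer is $+1$ if $x=S^\star$ and $-1$ if $y=S^\star$, so $S^\star$ never loses. Substituting $\ln|A|=O(D)$ and the two values of $\alpha$ into $q$ gives the stated numbers of checks. $\square$

*Remark 3.3.* Yrjänäinen et al. also allow an oracle that calls any edit correct with probability $\varepsilon<1$. If this noise is independent between checks and $\varepsilon$ is known, then $Q$ exact checks can be simulated, except with probability $\delta$, by repeating each one $\lceil\ln(Q/\delta)/(1-\varepsilon)\rceil$ times. The total remains independent of $B$.

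When good proposals are frequent, the oracle has almost nothing left to do.

**Theorem 3.4.** *Under (a)–(d), $S^\star$ can be found with probability at least $1-\delta$ from $O_{p,g,\delta}(\ln B)$ proposals and*

1. *no checks, if $p>1/2$ or if the proposer never changes $S^\star$;*
2. *one check, if $p>1/3$ and the data form a binary table.*

*Proof.* Let $A$ be the union of $\lceil\log_4(2/\delta)\rceil$ shortlists. It contains $S^\star$ with probability at least $1-\delta/2$.

For the first claim, request $n$ proposals at each $x\in A$. Output the version that is returned unchanged most often. At $x\ne S^\star$, this happens with conditional probability at most $1-p$. At $S^\star$, the probability is at least $p$ under the first hypothesis and equals $1$ under the second. The gap $\gamma$ is thus $2p-1$ or $p$. Hoeffding's inequality bounds the error by $|A|e^{-n\gamma^2/2}$.

For the second claim, take three distinct members of $A$, and let $c$ be their cellwise majority. For any two of them, $d(x,y)=d(x,c)+d(c,y)$. A proposal at $c$ that was good for both would give $d(x,y)\le(1-g)d(x,y)$, which is impossible.

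Request $n$ proposals at $c$. One of the three members has at most $n/3$ proposals that are good for it, and we delete that member. Continue until at most two remain, and compare these with one check. The probability of deleting $S^\star$ is at most $|A|e^{-2n(p-1/3)^2}$.

In both cases, a value of $n$ depending only on $p,g,\delta$ makes the additional error at most $\delta/2$. $\square$

We now turn to the binomial model of Yrjänäinen et al. In it, a revision of a version with $E$ errors has $\mathrm{Bin}(E,\lambda)$ edits, each correct with probability $1-r$, and the effects of the edits add. The variables $\lambda$ and $r$ are independent and are drawn afresh for each revision. The density of $r$ on $(0,1/2)$ is at least $a>0$.

**Corollary 3.5.** *Assume (a), and suppose that every request follows the binomial model. If $a$, $B$ and a number $\bar\lambda$ with $0<\bar\lambda\le\mathbb E[\lambda]$ are known, then $S^\star$ can be found with probability at least $1-\delta$ from $O_{a,\bar\lambda,\delta}(\ln B)$ proposals and no checks.*

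*Proof.* The event $r\le1/4$ has probability at least $a/4$. Given this event, the expected error count of the proposal is at most $(1-\bar\lambda/2)E$. By Markov's inequality, the count exceeds $(1-\bar\lambda/4)E$ with probability at most

$$\frac{1-\bar\lambda/2}{1-\bar\lambda/4}\le1-\bar\lambda/4.$$

Thus (c) holds with $p=a\bar\lambda/16$ and $g=\bar\lambda/4$. A version with no errors receives no edits, so Theorem 3.4 applies. $\square$

*Remark 3.6.* The procedure in Corollary 3.5 makes requests only at $S_0$ and at earlier proposals. Branching in version control therefore replaces the oracle. The original procedure does keep two advantages: it follows a single line of versions, and it needs neither $B$ nor $\bar\lambda$.

## 4 Worst-Case Examples

We give two constructions, both with binary tables. Call a procedure *reliable* if it outputs $S^\star$ with probability at least $2/3$ on every binary instance satisfying (a)–(d). Its numbers of checks and proposals are counted in the worst case.

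### 4.1 The Number of Checks

**Theorem 4.1.** *However many proposals it requests, a reliable procedure needs*

1. *at least one check if $p\le1/2$;*
2. *$\Omega(1/g)$ checks if $p\le1/3$, $g\le1/16$ and $B\ge g^{-1/p}$;*
3. *$\Omega(\ln(1/g)/(p^2g))$ checks if, in addition, $p\le1/4$.*

*In the last case, a list built without checks needs $\Omega(e^{\Omega(D)})$ members to contain $S^\star$ with probability $3/4$.*

*Proof.* For the first claim, take a single cell with a uniformly random true value. Let the proposer return a fair random bit. This satisfies (c) and reveals nothing.

For the other claims, put $L=\lfloor1/p\rfloor$ and

$$b=\lceil L/2\rceil,\quad u=\lfloor L/2\rfloor,\quad k=\left\lfloor\frac1{16g}\right\rfloor,\quad \ell=\left\lfloor\log_2\frac1{4g}\right\rfloor,\quad I=1+\ell(u-1).$$

Take a complete $b$-ary tree with $H=kI+1$ branching levels. Its leaves have height $0$, and its root has height $\rho=2^Ik$. The other levels have heights

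$$2^i(k+j),\qquad 0\le i<I,\quad 0\le j<k.$$

The link from a node of height $\tau$ to a child then has length at least $\tau/(2k)\ge8g\tau$.

Subdivide the links into unit edges, and give the table one cell per unit edge. Identify each vertex with the indicator of its path from the root. Hamming distance now agrees with distance in the tree. Let $S_0$ be the root and $S^\star$ a uniformly random leaf. Then $E(S_0)=\rho\le g^{-u}\le B$.

By Lemma A.3, every table $S$ has a set of at most $L$ proposals that contains a good one for each leaf. The proposer returns a uniform member of this set. It satisfies (c) without depending on $S^\star$.

What remains is search in a tree by edge queries, whose deterministic cost was studied by Ben-Asher and Farchi (1997). We need a randomized bound. Fix the coins of both parties, and suppose that at most $q$ checks are made. Each check asks whether $S^\star$ lies below some node $v$. Answer it by walking from the root towards $v$, asking the same question about each non-root node not asked about before. Stop at the first node whose answer is "no". Treat the final output in the same way.

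A successful run has $H$ answers "yes" and at most $q$ answers "no". The answer string up to the last "yes" determines $S^\star$, and there are at most $\binom{H+q}H$ such strings. Put $\theta=3/(2b)\le3/4$. Since $\binom{H+q}H\theta^H(1-\theta)^q\le1$ and $1-\theta\ge e^{-2\theta}$, the success probability is at most

$$\binom{H+q}Hb^{-H}\le(2/3)^He^{3q/b}.$$

Reliability forces $q\ge b(H-1)/8=bkI/8$.

We always have $b=\Omega(1/p)$ and $k=\Omega(1/g)$. If $p\le1/4$, then $u\ge2$ and $I=\Omega(\ln(1/g)/p)$. This gives both bounds on checks. A list built without checks is independent of $S^\star$, so it needs $\frac34b^H$ members. For $p\le1/4$ we have $H\ln b=\Omega(D)$. $\square$

### 4.2 The Number of Proposals

The exponential constant in Theorem 3.2 cannot be avoided.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $p\le1/4$, $g\le1/64$ and $B\ge g^{-1/p}$. A reliable procedure that makes at most $p\ln B/(4\ln(1/g))$ checks needs at least $c_0e^{c_0D}\ln B$ proposals.*

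*Proof.* Take the tree of Theorem 4.1 with parameters $(p,2g)$. It has $n=b^H$ leaves, where $n\ge512$ and $\ln n=\Omega(D)$. Its height satisfies $\rho\le(2g)^{-u}$. Put

$$\Gamma=\lceil2\rho/g\rceil\le g^{-1/p},\qquad J=\left\lfloor\frac{\ln B}{\ln\Gamma}\right\rfloor\ge\frac{p\ln B}{2\ln(1/g)}.$$

The table has $J$ disjoint blocks. Block $j$ encodes the tree with all heights multiplied by $\Gamma^{J-j}$. The truth is an independent uniform leaf in each block, and $S_0$ is the zero table. Then $E(S_0)\le\Gamma^J\le B$. In the blocks after $j$, the zero table has at most $2\rho\Gamma^{J-j-1}\le g\Gamma^{J-j}$ errors.

Call block $j$ of a version *solved* if its error count $E_j$ is less than $\Gamma^{J-j}$. If every block is solved, the proposer returns $S^\star$. Otherwise, let $j$ be the first unsolved block. The proposer corrects the earlier blocks, sets the later blocks to zero, and applies the proposer of Theorem 4.1 to block $j$. With probability at least $p$,

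$$E(R)\le(1-2g)E_j+g\Gamma^{J-j}\le(1-g)E_j\le(1-g)E(S).$$

Hence (c) holds.

Distinct leaves of block $j$ are at least $2\Gamma^{J-j}$ apart, so at most one choice of true leaf makes a submitted block solved. A request can therefore be answered by guessing. Go through the blocks in order. In each block whose true leaf is not yet identified, ask whether this one candidate, if it exists, is true. Stop at the first unsolved block. Each request produces at most one wrong guess. Treat the final output in the same way, so that a successful run identifies every block.

Fix the coins of both parties, and suppose that at most $Q$ proposals are requested. There are at most $J/2$ checks, so some set $U$ of $\nu=\lceil J/2\rceil$ blocks is never checked. A successful run can be replayed from the following data:

- the set $U$;
- the true leaves outside $U$;
- the number of wrong guesses in each block of $U$.

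These data determine $S^\star$, and the numbers of wrong guesses sum to at most $Q$. The success probability is thus at most

$$2^J\binom{Q+\nu}{\nu}n^{-\nu}\le\left(\frac{4e(1+Q/\nu)}n\right)^{\nu}.$$

Reliability gives $1+Q/\nu\ge n/(6e)$, and so $Q\ge Jn/40$. Since $\ln n=\Omega(D)$ and $\ln(1/g)/p\le D$, the claim follows. $\square$

## 5 Conclusion

If proposals can be requested on several branches and each has a fixed chance of removing a fixed share of the errors, the human work needed for exact curation does not depend on the size of the data. For binary tables with $p\le1/4$ and $g\le1/64$, we determined the number of checks up to a constant factor. We also determined the list size and the accompanying number of proposals up to constants in the exponent.

The results describe what is possible. The procedure itself is not practical, and Theorem 4.2 shows that its exponential cost is inherent in the worst case. Two gaps remain. The bounds for $1/4<p\le1/3$ differ by a factor $\ln(1/g)$, and we do not know whether general formats need the extra factor of about $1/g$ in Theorem 3.2.

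## A Proofs of the Lemmas

### A.1 Probes

**Lemma A.1.** *Every probe satisfies (P1)–(P3).*

*Proof.* A size $s_i$ counts towards $j$ only if $s_i/8<2^j\le2s_i/g$. There are at most $\log_2(32/g)$ such integers. Each supported integer needs $pM/2$ indices, which proves (P1).

If $x,x'$ have the same nonzero label, then

$$17\,d(x,x')\le d(x,c)+d(x',c)\le2d(x,c)+d(x,x').$$

This proves (P2).

For (P3), consider two events: at least $pM/2$ first proposals are good, and some branch consists entirely of good proposals. Since $p^m\sqrt M\ge16\kappa$ and $\ln(M+1)\le\sqrt M$, the probability that either fails is at most

$$e^{-pM/8}+e^{-p^mM}\le2e^{-2\kappa\sqrt M}\le(M+1)^{-\kappa}/64.$$

Suppose that both hold. Then some endpoint has $E(y)\le(1-g)^mE(c)\le E(c)/64$.

Let $E(x)<E(c)/32$. Then $\frac{31}{32}E(c)<d(x,c)<\frac{33}{32}E(c)$. In particular $x\ne c$, and $j=\lfloor\log_2d(x,c)\rfloor$ satisfies $2^{j-1}\le E(c)<2^{j+2}$. Every good first proposal has size in $[gE(c),2E(c)]$, so $j$ is supported. Moreover,

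$$d(x,y)\le\tfrac3{64}E(c)\le\tfrac3{62}d(x,c)\le d(x,c)/17.$$

Thus $x$ fits. Every version that does not fit therefore has $E(x)\ge E(c)/32\ge2E(y)$. $\square$

### A.2 Stuck Distributions

**Lemma A.2.** *Let $\mu$ be stuck, and let $c$ minimize $\mathbb E[d(c,X)]$ for $X\sim\mu$. For every proposal $R$ at $c$, the probability that $X\ne c$ and $R$ is good for $X$ is less than $p/4$.*

*Proof.* If $R=c$, the event is empty. Otherwise put $s=d(c,R)\ge1$.

For binary tables, $c$ is a cellwise majority, so $P(X_i\ne c_i)\le1/2$ in every cell $i$. Since $\mu$ is stuck, this probability is less than $\alpha$. On the event in question, $X$ differs from $c$ in more than half of the $s$ changed cells. By Markov's inequality, its probability is less than $2\alpha=p/4$.

For a general format, put $f=d(R,X)-d(c,X)$. This is the sum of the answers to $s$ checks along a shortest path from $c$ to $R$. Let $f_0$ be the sum of their most likely answers. Each answer lies in $\{-1,0,1\}$, so $\mathbb E|f-f_0|<2\alpha s$. The choice of $c$ gives $\mathbb E f\ge0$. Writing $f^-=\max(-f,0)$, we get

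$$\mathbb E f^-\le\mathbb E(f-\mathbb Ef)^-=\tfrac12\,\mathbb E|f-\mathbb Ef|\le\mathbb E|f-f_0|<2\alpha s.$$

If $R$ is good for $X$, then $s\le2d(c,X)$, and hence $f\le-gs/2$. This has probability less than $4\alpha/g=p/4$. $\square$

### A.3 An Uninformative Proposer

**Lemma A.3.** *In the construction of Theorem 4.1, every table $S$ has a set of at most $b+u=L$ proposals that contains, for each leaf $x$, one that is good for $x$. This remains true if all heights are multiplied by a positive integer.*

*Proof.* For each leaf $x$, the vertices $z$ of the subdivided tree with $d(z,x)\le d(S,x)$ form a subtree. Any two of these subtrees meet, by the triangle inequality. A finite family of pairwise intersecting subtrees has a common vertex, by the Helly property of trees. Let $z$ be such a vertex. It suffices to find good proposals at $z$.

Let $v$ be the nearer end of a link containing $z$. Include the $b$ children of $v$, or $v$ itself if it is a leaf. If $v$ is not the root, let $\tau_1$ be the height of its parent, and put $\tau_i=2^{1+\ell(i-2)}\tau_1$ for $2\le i\le u$. Include the ancestors of $v$ at those heights $\tau_1,\dots,\tau_u$ that do not exceed the root's height.

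If $x=v$, the proposal $v$ is good. Suppose that $x$ is strictly below $v$. Let $\tau$ be the height of $v$, and let $\Lambda\ge8g\tau$ be the length of the link from $v$ towards $x$. Then $d(z,x)\ge\tau-\Lambda/2$. The child on that link has distance

$$\tau-\Lambda\le(1-g)(\tau-\Lambda/2)$$

from $x$, so it is good.

Otherwise, the lowest common ancestor of $x$ and $v$ has some height $\sigma\ge\tau_1$. The height $t$ of $z$ is at most $(1-4g)\tau_1$, and $d(z,x)=2\sigma-t$. An ancestor at height $\tau_i\le\sigma$ is closer to $x$ by $\tau_i-t$. It suffices to find one with $\tau_i-t\ge2g\sigma$.

If $\sigma\le2\tau_1$, take $i=1$. If $\sigma>2\tau_1$, note that the root has height at most $2^{1+\ell(u-1)}\tau_1$. Some $i\in\{2,\dots,u\}$ therefore satisfies $\tau_i<\sigma\le2^\ell\tau_i$, and

$$\tau_i-t\ge\tau_i/2\ge\sigma/2^{\ell+1}\ge2g\sigma.$$

Only ratios of heights were used, which proves the last statement. $\square$
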